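# Necessary and Sufficient Conditions for Weighted Monte Carlo to Match Linear Control Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Monte Carlo reweights $n$ independent replications so that a fixed number of control variables attain their known means, choosing the weights by minimizing a strictly convex objective. Glasserman and Yu (2005) showed that the result is within $O_p(1/n)$ of the linear control variable estimator. They assumed a smooth objective with positive curvature at 1, finite third moments, and a rate for the Lagrange multipliers. We determine exactly which objectives reproduce the linear estimator, with no assumption on the multipliers. The two estimators agree to first order for all distributions with more than two moments if and only if the objective, less its tangent at 1, is asymptotically symmetric and regularly varying there with index 2. For all square-integrable distributions, one further monotonicity condition is necessary and sufficient. We also characterize the objectives whose weights are within $O_p(1/n)$ of the linear weights for bounded controls. For the log and entropy objectives, we find the exact range of moment exponents that guarantees the $O_p(1/n)$ bound on the estimators. Finally, no strictly convex objective, however irregular, is asymptotically better than the linear estimator when the output is bounded and the controls have finite support or an everywhere positive density.

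*Subject classifications:* simulation: efficiency, statistical analysis.

## 1. Introduction

A simulation often produces, along with the output of interest, auxiliary variables whose means are known. The method of linear control variables (LCV) exploits them through a regression adjustment. Weighted Monte Carlo (WMC) instead attaches weights to the replications so that the known means are reproduced exactly. Many weight vectors do this, and one is selected by minimizing a convex objective $h$. This paper asks when the choice of $h$ affects large sample accuracy.

For smooth objectives, it does not. Theorem 1 of Glasserman and Yu (2005) states that the WMC and LCV estimators differ by $O_p(1/n)$. It requires that $h$ be three times continuously differentiable with $h''(1)>0$, that third moments be finite, and that the Lagrange multipliers converge at rate $n^{-1/2}$. Deville and Särndal (1992) had obtained a counterpart in survey sampling, and Szechtman and Glynn (2001) treated the log objective. Newey and Smith (2004) give higher-order expansions in which a third derivative distinguishes between objectives; Ma et al. (2026) study the corresponding bias in randomized experiments. For smooth objectives, the method of Owen (1990) bounds the multipliers and gives first-order agreement under two moments.

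These results are sufficient conditions, and all start from a quadratic expansion at 1. So do the related analyses of optimal values by Duchi et al. (2021) and Namkoong (2026). Gotoh et al. (2020) show in robust optimization that particular nonsmooth divergences lead to measures of spread other than the standard deviation. We know of no earlier necessary condition on the objective for agreement between WMC and LCV.

We consider all closed strictly convex objectives that are finite near 1. Our results are as follows.

- Theorem 1 characterizes the objectives that attain the LCV limit for all distributions with more than two moments, and those that do so for all square-integrable distributions. The second class is strictly smaller. Neither requires $0<h''(1)<\infty$.
- Theorem 2 bounds the difference between the estimators under a condition on $h$ at the single point 1. It contains the theorem of Glasserman and Yu, and its moment exponents are sharp. Theorem 3 shows that its condition on $h$ is exactly what is needed for the weights themselves to agree at the same rate when the controls are bounded.
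- Theorem 4 shows that any objective can only add independent noise to the LCV limit. It assumes a bounded output and controls that have, for instance, finite support or a positive density. Theorem 5 identifies the noise for objectives that behave like a power greater than one, under moment conditions.

We treat only what Glasserman and Yu call the unbiased case, in which the controls are constrained to their true means. The number of controls is fixed; see Portier and Segers (2019) for LCV with a growing number.

Section 2 sets up the estimators and the conditions on $h$. Section 3 concerns agreement with LCV, §4 concerns general objectives, and §5 concludes. Appendix A proves the limit theorems and Appendix B proves the converses.

## 2. Weighted Monte Carlo Estimators

### 2.1. Formulation

Let $(X,Y),(X_1,Y_1),\dots$ be i.i.d. and square-integrable, with $X\in\mathbb R^d$ and $Y\in\mathbb R$. We assume that $X$ has mean zero and a nonsingular covariance matrix. An invertible linear transformation of $X$ leaves the weights unchanged, so except in some scalar examples we take this matrix to be the identity. Put
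$$Z=(1,X^\top)^\top,\qquad \beta=\mathsf E[XY],\qquad \varepsilon=Y-\mathsf E[Y]-\beta^\top X,\qquad \sigma^2=\mathsf E[\varepsilon^2].$$
Then $\mathsf E[\varepsilon Z]=0$. We write $P_n$ for an average over $i=1,\dots,n$, and set $\bar X=P_nX$, $\bar Y=P_nY$, and $G_n=\sqrt n\bar X$. The central limit theorem gives $(\sqrt nP_n\varepsilon,G_n)\Rightarrow(N,G)$, where $N\sim N(0,\sigma^2)$ and $G\sim N(0,I)$ are independent. Positive constants $c,C$ may change from line to line.

Call $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ *admissible* if it is convex, lower semicontinuous, strictly convex on its effective domain, and finite near 1. The WMC weights solve
$$\min_\omega P_nh(\omega)\quad\text{subject to}\quad P_n\omega=1,\quad P_n\omega X=0,$$
and $\hat Y_{\rm WMC}=P_n\omega Y$. Adding an affine function to $h$ does not change the solution. We therefore fix a subgradient $a\in\partial h(1)$ and use
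$$g(u)=h(1+u)-h(1)-au,$$
which vanishes at 0 and is positive elsewhere. In terms of $u_i=\omega_i-1$, the problem is
$$\min_u P_ng(u)\quad\text{subject to}\quad P_nuZ=b_n:=(0,-\bar X^\top)^\top. \tag{1}$$

**Lemma 1.** *Almost surely, for all large $n$, (1) has a unique solution, and there is a $\theta\in\mathbb R^{d+1}$ with $\theta^\top Z_i\in\partial g(u_i)$ for every $i\le n$.*

**Proof.** Let $\tilde Z=Z/\|Z\|$. The matrices $A_n=P_nZ\tilde Z^\top$ converge to the positive definite matrix $A=\mathsf E[Z\tilde Z^\top]$. The values $\tilde Z_i^\top A_n^{-1}b_n$ satisfy the constraints and tend to zero uniformly in $i$. Thus there is eventually a feasible point in the interior of the domain of the objective. Since $g$ is lower semicontinuous, coercive, and strictly convex, the minimizer exists and is unique. The sum rule for subdifferentials (Rockafellar 1970, Theorem 23.8) provides $\theta$. □

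Strict convexity gives a property that we use repeatedly:
$$s\in\partial g(u),\quad s'\in\partial g(u'),\quad u\ne u'\quad\Longrightarrow\quad (u-u')(s-s')>0. \tag{2}$$
In particular, $u_i$ is a nondecreasing function of $\theta^\top Z_i$.

The LCV estimator is the WMC estimator for a quadratic objective (Glasserman and Yu 2005, Proposition 1). With $S_n=P_nZZ^\top$ and $M$ the sample covariance matrix of the controls, it is $\hat Y_{\rm cv}=P_n\alpha Y$, where
$$\alpha_i-1=Z_i^\top S_n^{-1}b_n=-\bar X^\top M^{-1}(X_i-\bar X).$$
Set $v_i=\sqrt n\,u_i$ and
$$D_n=P_nv\varepsilon=P_nvY+\beta^\top G_n.$$
The constraints and the convergence $P_n\varepsilon Z\to0$ give
$$\sqrt n(\hat Y_{\rm WMC}-\mathsf E[Y])=\sqrt nP_n\varepsilon+D_n,\qquad \sqrt n(\hat Y_{\rm cv}-\mathsf E[Y])=\sqrt nP_n\varepsilon+o_p(1). \tag{3}$$

### 2.2. Conditions on the Objective

**Condition (R).** For every $y\in\mathbb R$, $g(ty)/g(t)\to y^2$ as $t\downarrow0$.

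**Condition (M).** There are $c,t_0>0$ such that $g(t')/t'^2\ge c\,g(t)/t^2$ whenever $0<t\le t'\le t_0$.

**Condition (Q$_\gamma$),** for $0<\gamma\le1$. There is a $c>0$ such that $s=cu+O(|u|^{1+\gamma})$ as $u\to0$, for all $s\in\partial g(u)$.

Condition (Q$_\gamma$) implies both (R) and (M). Condition (R) forces $h$ to be differentiable at 1, so it does not depend on the choice of $a$. We sometimes strengthen (Q$_\gamma$) to
$$s=c\,(u+\kappa|u|^{1+\gamma})+o(|u|^{1+\gamma}),\qquad s\in\partial g(u). \tag{4}$$

**Example 1 (Smooth Objectives).** If $h$ is $C^3$ near 1 and $h''(1)>0$, then (4) holds with $\gamma=1$ and $\kappa=h'''(1)/(2h''(1))$. The log objective $-\log w$ has $\kappa=-1$, and the entropy objective $w\log w$ has $\kappa=-1/2$.

**Example 2 (Degenerate Curvature).** If $g(u)=u^2/\log(1/|u|)$ near 0, then $h''(1)=0$, but (R) and (M) hold. If $g(u)=u^2\log(1/|u|)$ near 0, then (R) holds and (M) fails.

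## 3. Agreement with Linear Control Variables

### 3.1. First-Order Agreement

We consider the two properties
$$\hat Y_{\rm WMC}-\hat Y_{\rm cv}=o_p(n^{-1/2}), \tag{5}$$
$$\sqrt n(\hat Y_{\rm WMC}-\mathsf E[Y])\Rightarrow N(0,\sigma^2). \tag{6}$$
By (3), the first implies the second.

**Theorem 1.** *Let $h$ be admissible.*

(a) *The following are equivalent:*

1. *Condition (R) holds.*
2. *Property (5) holds for every $d$ and every $(X,Y)$ with a finite moment of some order greater than two.*
3. *Property (6) holds whenever $X$ is scalar, takes exactly three values, and $Y=X^2$.*

(b) *The following are equivalent:*

1. *Conditions (R) and (M) hold.*
2. *Property (5) holds for every $d$ and every square-integrable $(X,Y)$.*
3. *Property (6) holds whenever $X$ is scalar and square-integrable and $Y$ is bounded.*

The loss that occurs without (M) can be complete. If (R) holds and (M) fails, the proof constructs a square-integrable $X$ and a sequence of sample sizes along which WMC gives no variance reduction for any bounded output.

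### 3.2. Rate of Agreement

**Theorem 2.** *Let $h$ be admissible and satisfy (Q$_\gamma$). Let $p,q\in[2,\infty]$, and put*
$$\Delta=\frac{1+\gamma}{p}+\frac1q-1,\qquad T_n=n^{(1+\gamma)/2}(\hat Y_{\rm WMC}-\hat Y_{\rm cv}).$$

(a) *Suppose $X\in L^p$ and $\varepsilon\in L^q$. Then $T_n=O_p(1)$ if $\Delta\le0$, and $T_n=o_p(n^\Delta)$ if $\Delta>0$.*

(b) *If, in addition, $\Delta\le0$ and (4) holds, then $T_n\Rightarrow-\kappa J(G)$, where $J(x)=\mathsf E[\varepsilon|x^\top X|^{1+\gamma}]$.*

(c) *If $\Delta>0$ and (4) holds with $\kappa\ne0$, then for every $\Delta'<\Delta$ there is a pair with $X\in L^p$ and $\varepsilon\in L^q$ for which $n^{-\Delta'}T_n$ is not tight.*

Theorem 1 of Glasserman and Yu follows from part (a) with $\gamma=1$ and $p=q=3$. They do not require lower semicontinuity, but this is immaterial here: the weights tend to 1 uniformly, so $h$ can be replaced by its closure. For smooth $h$, the term in (b) is familiar from the expansions of Newey and Smith (2004), which assume more moments. Parts (a) and (c) together give the following.

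**Corollary 1.** *For the log or entropy objective and $p,q\in[2,\infty]$, the bound $\hat Y_{\rm WMC}-\hat Y_{\rm cv}=O_p(1/n)$ holds for all pairs with $X\in L^p$ and $\varepsilon\in L^q$ if and only if $2/p+1/q\le1$.*

Glasserman and Yu (2005, §3.3) suggest heuristically that the individual weights also differ by $O_p(1/n)$. The case $\gamma=1$ of the next theorem identifies all objectives for which this holds uniformly when the controls are bounded.

**Theorem 3.** *For admissible $h$ and $0<\gamma\le1$, the following are equivalent:*

1. *Condition (Q$_\gamma$) holds.*
2. *For every bounded $X$, $\max_{i\le n}|\omega_i-\alpha_i|=O_p(n^{-(1+\gamma)/2})$.*
3. *This bound holds when $X$ is uniform on $[-1,1]$.*

## 4. General Convex Objectives

### 4.1. Optimality of Linear Control Variables

When (R) fails, WMC can differ from LCV at first order, and one might hope that the difference is favorable. The next result excludes this for two classes of controls, with no regularity condition on $h$.

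**Theorem 4.** *Let $h$ be admissible and $Y$ bounded. Suppose that either*

(i) *$X$ has finite support, or*

(ii) *every hyperplane has probability zero, and every half-space has positive probability, under the law of $X$.*

*Then $\sqrt n\,(\hat Y_{\rm cv}-\mathsf E[Y],\ \hat Y_{\rm WMC}-\hat Y_{\rm cv})$ is tight, and each subsequential limit $(N,D)$ has independent components. Consequently, (5) and (6) are equivalent, and for every $x>0$,*
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat Y_{\rm WMC}-\mathsf E[Y]|\le x\big)\le P(|N|\le x).$$

### 4.2. Limit Distributions

The added noise $D$ can be computed when
$$\lim_{t\downarrow0}\frac{g(ty)}{g(t)}=f(y):=\begin{cases}y^\nu,&y\ge0,\\ c_-|y|^\nu,&y<0,\end{cases} \tag{7}$$
for some $\nu\in(1,\infty)$ and $c_-\in(0,\infty)$. Let $\nu'=\nu/(\nu-1)$. On each half-line, the convex conjugate $f^*(s)$ is a positive multiple of $|s|^{\nu'}$. Write $k=(f^*)'$.

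If $X\in L^{\nu'}$, the map $\theta\mapsto\mathsf E[f^*(\theta^\top Z)]$ is differentiable, strictly convex, and superlinear. Its gradient is therefore a homeomorphism of $\mathbb R^{d+1}$. For each $x\in\mathbb R^d$ there is thus a unique $\theta_x$, continuous in $x$, such that $V_x=k(\theta_x^\top Z)$ satisfies $\mathsf E[V_x]=0$ and $\mathsf E[V_xX]=-x$. Define
$$\Lambda(x)=\mathsf E[V_x\varepsilon].$$

**Theorem 5.** *Let $h$ be admissible and satisfy (7). If $\nu\le2$, assume that $(X,Y)$ has a finite moment of some order greater than $2/(\nu-1)$. If $\nu>2$, assume only square integrability. Then $D_n=\Lambda(G_n)+o_p(1)$, and*
$$\sqrt n(\hat Y_{\rm WMC}-\mathsf E[Y])\Rightarrow N+\Lambda(G).$$

An objective with a corner, such as $|w-1|+(w-1)^2$, is not covered by (7). It can remove the benefit of the controls altogether.

**Proposition 1.** *Let $h$ be admissible and not differentiable at 1. If $\mu^\top X$ is unbounded for every $\mu\ne0$ and $Y$ is bounded, then $\hat Y_{\rm WMC}=\bar Y+o_p(n^{-1/2})$.*

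**Proof.** Take $a$ in the interior of $\partial h(1)$. Then $g(u)\ge c|u|$ everywhere and $g(u)\le C|u|$ near 0.

Fix $\eta>0$ and consider the vectors $\mathsf E[\phi X]$, where $\phi$ is a bounded function of $X$ with $\mathsf E[\phi]=0$ and $\mathsf E|\phi|\le\eta$. They form a symmetric convex set. Taking $\phi=(\eta/2)(\mathbf 1_B/P(B)-1)$, with $B$ a remote tail event of $\mu^\top X$, shows that this set lies in no half-space. It is therefore $\mathbb R^d$.

Choose $\phi_1,\dots,\phi_d$ that produce the coordinate vectors, and let $\Phi=(1,\phi_1,\dots,\phi_d)^\top$. Then $\mathsf E[Z\Phi^\top]=I$. The feasible point $\tilde u=\Phi^\top(P_nZ\Phi^\top)^{-1}b_n$ tends to zero uniformly, and $P_n|\tilde u|\le(d\eta+o(1))\|\bar X\|$. Optimality gives $cP_n|u|\le CP_n|\tilde u|$. Since $\eta$ is arbitrary, $P_n|u|=o_p(n^{-1/2})$. □

### 4.3. Example

Let $h(w)=|w-1|^\nu$, $X\sim N(0,1)$, and $Y=X^3$. Then $\varepsilon=X^3-3X$, $\sigma^2=6$, and $\mathsf{Var}[Y]=15$. Here
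$$V_x=-x\,\mathrm{sign}(X)|X|^{\nu'-1}/\mathsf E|X|^{\nu'}.$$
The identity $\mathsf E|X|^{\nu'+2}=(\nu'+1)\mathsf E|X|^{\nu'}$ gives $\Lambda(x)=(2-\nu')x$. The limiting variance of WMC is therefore $6+(\nu'-2)^2$. It equals the LCV variance only at $\nu=2$, and it exceeds the variance of ordinary Monte Carlo when $\nu<5/4$.

## 5. Concluding Remarks

First-order agreement between WMC and LCV depends on the rescaled shape of the objective at 1. Condition (R) is the exact requirement when more than two moments are available, and (M) must be added when there are only two. For bounded controls, the rate at which the weights agree is governed by (Q$_\gamma$).

Two questions remain. Theorem 4 does not cover unbounded outputs or continuous controls confined to a half-space, although Theorem 5 covers them for power-like objectives with enough moments. Also, the converse in Theorem 3 concerns the weights. We do not claim that (Q$_1$) is necessary for the $O_p(1/n)$ bound on each fixed estimator.

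## Appendix A. Convergence Proofs

We use the following standard facts about i.i.d. variables with $\mathsf E|\xi|^m<\infty$. First, $\max_{i\le n}|\xi_i|=o(n^{1/m})$ almost surely. Second, if $0<m<2$, and $\mathsf E[\xi]=0$ when $m\ge1$, then $P_n\xi=o(n^{1/m-1})$ almost surely. The latter is the Marcinkiewicz–Zygmund law.

### Proof of Theorem 2(a) and (b)

Rescale $g$ so that $c=1$. For $s$ near 0, the unique $u=K(s)$ with $s\in\partial g(u)$ satisfies
$$K(s)=s+r(s),\qquad |r(s)|\le C|s|^{1+\gamma}.$$
We first bound the multiplier by adapting the argument of Owen (1990).

**Lemma 2.** *With probability tending to one, $\|\theta\|\le3\|b_n\|$. In particular, $\max_i|\theta^\top Z_i|=o_p(1)$.*

**Proof.** We have $\|b_n\|\max_i\|Z_i\|=o_p(1)$ and $S_n\to I$. If $b_n=0$, then $u=0$ and $\theta=0$. Otherwise, suppose $\|\theta\|>3\|b_n\|$, and let $\tilde\theta$ be the positive multiple of $\theta$ with norm $3\|b_n\|$. By monotonicity, with probability tending to one,
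$$\|\tilde\theta\|\,\|b_n\|\ge P_n[u\,\tilde\theta^\top Z]\ge P_n[K(\tilde\theta^\top Z)\,\tilde\theta^\top Z]\ge\tfrac12\|\tilde\theta\|^2.$$
This contradicts $\|\tilde\theta\|=3\|b_n\|$. □

Put $r_i=r(\theta^\top Z_i)$. The constraints read $b_n=S_n\theta+P_nrZ$, so
$$\omega_i-\alpha_i=r_i-Z_i^\top S_n^{-1}P_nrZ. \tag{8}$$
Also, $\|P_nrZ\|\le C\max_i|\theta^\top Z_i|^\gamma\,\|\theta\|\,P_n\|Z\|^2=o_p(n^{-1/2})$. Hence
$$\sqrt n\,\theta=(0,-G_n^\top)^\top+o_p(1). \tag{9}$$
Both weight vectors satisfy the constraints, so (8) yields
$$\hat Y_{\rm WMC}-\hat Y_{\rm cv}=P_nr\varepsilon-(P_n\varepsilon Z)^\top S_n^{-1}P_nrZ. \tag{10}$$

After multiplication by $n^{(1+\gamma)/2}$, the first term is bounded by $O_p(1)P_n[\|Z\|^{1+\gamma}|\varepsilon|]$. By Hölder's inequality, the summand is integrable if $\Delta\le0$ and has a finite moment of order $1/(1+\Delta)$ if $\Delta>0$. The average is accordingly $O(1)$ or $o(n^\Delta)$.

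The second term, scaled in the same way, is bounded by
$$O_p(1)\,\|P_n\varepsilon Z\|\,P_n\|Z\|^{2+\gamma}.$$
If $p\ge2+\gamma$, this is $o_p(1)$. Otherwise, the Marcinkiewicz–Zygmund law and the central limit theorem give
$$P_n\|Z\|^{2+\gamma}=o(n^{(2+\gamma)/p-1}),\qquad \|P_n\varepsilon Z\|=O_p(n^{\max(1/p+1/q,\,1/2)-1}).$$
The exponents add to
$$\max\{\Delta+2/p-1,\ (2+\gamma)/p-3/2\}\le\max(\Delta,0).$$
The scaled second term is thus $o_p(n^{\max(\Delta,0)})$ in all cases, which proves (a).

Under (4), $r(s)=-\kappa|s|^{1+\gamma}+o(|s|^{1+\gamma})$. If $\Delta\le0$, then Lemma 2 and (10) give
$$T_n=-\kappa P_n\big[\varepsilon|\sqrt n\,\theta^\top Z|^{1+\gamma}\big]+o_p(1).$$
The functions $\varepsilon|\vartheta^\top Z|^{1+\gamma}$ are continuous in $\vartheta$ and have an integrable envelope on compact sets of $\vartheta$. The uniform law of large numbers and (9) now prove (b). □

### Proof of Theorem 4

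We show that the weights cannot concentrate, and then that they are insensitive to a local change in the sampling distribution. Independence follows by the argument behind the convolution theorem of Hájek (1970).

**Lemma 3.** *Under (i) or (ii), for every $\eta>0$ there is a $C$ such that, with probability tending to one,*
$$P_n|v|\mathbf 1_I\le\|G_n\|\,(C|I|/n+\eta)\quad\text{for all }I\subset\{1,\dots,n\}.$$
*Under (i), $\max_i|v_i|\le C\|G_n\|$ with probability tending to one.*

**Proof.** Write $\theta=(\lambda,\mu^\top)^\top$. If $\mu=0$, then $v$ is constant and hence zero. Otherwise, $v_i$ is a nondecreasing function of
$$\xi_i=\mu^\top(X_i-\bar X)/\|\mu\|.$$
Choose $v_0$ so that $\tilde v_i=v_i-v_0$ satisfies $\tilde v_i\xi_i\ge0$ for all $i$. Since $P_n\xi=P_nv=0$,
$$P_n|\tilde v||\xi|=P_nv\xi\le\|G_n\|,\qquad |v_0|\le P_n|\tilde v|. \tag{11}$$

Under (i), the origin is interior to the convex hull of the support. For large $n$ we therefore have $\max_i\xi_i\ge c$ and $\min_i\xi_i\le-c$, and each support point has frequency at least $c$. The extreme values of $\tilde v$ occur at the extreme values of $\xi$. Thus (11) bounds $\max_i|\tilde v_i|$, and then $|v_0|$, by $C\|G_n\|$.

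Under (ii), fix $L=1/\eta$. The function $e\mapsto P(e^\top X>L+1)$ is positive and lower semicontinuous on the unit sphere, so it has a positive minimum $2\pi$. By the Glivenko–Cantelli theorem for half-spaces, each of $\{\xi>L\}$ and $\{\xi<-L\}$ eventually has frequency at least $\pi$. Monotonicity and (11) give
$$|\tilde v_i|\le\frac{\|G_n\|}{L\pi}\ \text{ if }|\xi_i|\le L,\qquad P_n|\tilde v|\mathbf 1\{|\xi|>L\}\le\eta\|G_n\|.$$
These also bound $|v_0|$ by $C\|G_n\|$, and the claim follows. □

Let $\phi$ be a bounded function of $(X,Y)$ that vanishes when $\|X\|$ is large and satisfies $\mathsf E[\phi Z]=0$. Use primes for quantities computed from an i.i.d. sample whose law has density $1+\phi/\sqrt n$ relative to that of $(X,Y)$. The likelihood ratio $L_n=\prod_i(1+\phi_i/\sqrt n)$ has bounded second moment. Events with probability tending to one therefore keep this property for the primed sample.

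**Lemma 4.** *The two samples can be coupled so that $D_n'-D_n=o_p(1)$.*

**Proof.** Couple the observations maximally, independently over $i$, and let $I$ be the set of indices at which they differ. Each index lies in $I$ with probability $O(n^{-1/2})$, and on $I$ both $X_i$ and $X_i'$ lie in a fixed bounded set. Hence $G_n'-G_n$ has mean $\mathsf E[\phi X]=0$ and covariance $O(n^{-1/2})$. Lemma 3 gives $P_n(|v|+|v'|)\mathbf 1_I=o_p(1)$.

Set $w=(v-v')\mathbf 1_{I^c}$. Subtracting the constraints for the two samples shows that
$$P_nwZ=o_p(1). \tag{12}$$
Let $\vartheta=\theta-\theta'$. By (2), $w_i\,\vartheta^\top Z_i>0$ whenever $w_i\ne0$. If $\vartheta=0$, then $w=0$; otherwise, normalize $\vartheta$ to have length one. We claim that $P_n|w|=o_p(1)$.

Under (i), we use a sign-pattern argument of the kind used for scaled projections (cf. Stewart 1989). The signs of $\vartheta^\top z$ over the support points $z$ of $Z$ form one of finitely many patterns. Fix a unit representative $\vartheta^\circ$ for each pattern. The nonzero values of $|\vartheta^{\circ\top}z|$ are bounded below by some $c>0$, so
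$$cP_n|w|\le\vartheta^{\circ\top}P_nwZ=o_p(1).$$

Under (ii), for every $\delta>0$,
$$P_n|w|\le\delta^{-1}\|P_nwZ\|+P_n(|v|+|v'|)\mathbf 1\{|\vartheta^\top Z|\le\delta\}.$$
The frequency of the last event is at most $\sup_{\|e\|=1}P(|e^\top Z|\le\delta)+o_p(1)$. The supremum tends to zero with $\delta$, because the sphere is compact and hyperplanes are null. Lemma 3 and (12) prove the claim.

Finally, $D_n=P_nvY+\beta^\top G_n$ and $Y$ is bounded, so $D_n'-D_n=o_p(1)$. □

Lemma 3 shows that $D_n$ is tight. Suppose $(\sqrt nP_n\varepsilon,D_n)\Rightarrow(N,D)$ along a subsequence. Pass to a further subsequence along which $\sqrt nP_n\phi\Rightarrow N_\phi$ jointly with these. We have
$$\log L_n=\sqrt nP_n\phi-\tfrac12\mathsf E[\phi^2]+o_p(1),$$
and $L_n$ is uniformly integrable. Applying Lemma 4 to $s\phi$ gives, for every real $s$ and bounded continuous $F$,
$$\mathsf E[F(D)]=\mathsf E\big[F(D)\exp(sN_\phi-s^2\mathsf E[\phi^2]/2)\big].$$
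By uniqueness of Laplace transforms, $D$ and $N_\phi$ are independent.

Now let $\chi=\mathbf 1\{\|X\|\le L\}$ and, for large $L$, take
$$\phi=\chi\varepsilon-\chi Z^\top(\mathsf E[\chi ZZ^\top])^{-1}\mathsf E[\chi\varepsilon Z].$$
This function has the required properties, and $\mathsf E[(N-N_\phi)^2]=\mathsf E[(\varepsilon-\phi)^2]\to0$ as $L\to\infty$. The joint characteristic function of $(N,D)$ therefore factors. In view of (3), this proves the first assertion of the theorem.

If (6) holds, then $N+D$ has the law of $N$. The characteristic function of $D$ is then identically one, and (5) follows. The final inequality follows from the portmanteau theorem and the bound $P(|N+y|\le x)\le P(|N|\le x)$, valid for every $y$. □

### Proof of Theorem 5 and of Sufficiency in Theorem 1

Put $g_n(y)=g(y/\sqrt n)/g(1/\sqrt n)$. Then $v$ minimizes $P_ng_n(v)$ subject to $P_nvZ=\sqrt nb_n$. Under (7), convexity implies that $g_n\to f$ uniformly on compact sets.

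**Lemma 5.** *Assume (7). Suppose that, for some $\rho\in(1,\min(\nu,2)]$ and $c,t_0>0$,*
$$g(ty)\ge c|y|^\rho g(t)\quad\text{whenever }t>0,\ |y|\ge1,\ t|y|\le t_0. \tag{13}$$
*If $(X,Y)$ has a finite moment of order $m=2/(\rho-1)$, then $\Lambda$ is continuous and $D_n=\Lambda(G_n)+o_p(1)$.*

**Proof.** Let $W=\|Z\|+|Y|$ and $\rho'=\rho/(\rho-1)$, so that $\nu'\le\rho'\le m$. Locally uniformly in $x$, $|V_x|\le CW^{\nu'-1}$. Dominated convergence shows that $\Lambda$ is continuous.

Almost surely, the empirical distributions converge weakly, $P_nW^m\to\mathsf E[W^m]$, and $\max_iW_i=o(n^{1/m})$. Fix such a sample path. On it, $W^m$ is uniformly integrable under $P_n$, and $P_nF\to\mathsf E[F]$ for every continuous $F$ with $|F|\le CW^m$. We show that along any subsequence with $G_n\to x$,
$$P_n|v-V_x|W\to0. \tag{14}$$
This implies $(D_n-\Lambda(G_n))\mathbf 1\{\|G_n\|\le L\}\to0$ almost surely for each $L$, which suffices because $G_n$ is tight. Write $V=V_x$ and $\ell=\theta_x^\top Z$.

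*Step 1: the optimal value.* Let $V^L$ be $V$ clipped to $[-L,L]$. In the notation of Lemma 1,
$$V^L+\tilde Z^\top A_n^{-1}(\sqrt nb_n-P_nV^LZ)$$
is feasible. It converges uniformly to the bounded continuous function $V^L+\tilde Z^\top A^{-1}\mathsf E[(V-V^L)Z]$. Letting $n\to\infty$ and then $L\to\infty$, dominated convergence gives
$$\limsup P_ng_n(v)\le\mathsf E[f(V)]. \tag{15}$$

*Step 2: large weights.* By (13) and (15), $P_n|v|^\rho\mathbf 1\{|v|\le t_0\sqrt n\}\le C$. For $|y|>t_0\sqrt n$, convexity and (13) give $g_n(y)\ge cn^{1/m}|y|$. Consequently,
$$P_n|v|W\mathbf 1\{|v|>t_0\sqrt n\}\le Cn^{-1/m}\max_iW_i\to0.$$
The set $B_L=\{|v|>L\text{ or }W>L\}$ thus has frequency at most $C/L$. By Hölder's inequality,
$$P_n|v|W\mathbf 1_{B_L}\le C(P_nW^{\rho'}\mathbf 1_{B_L})^{1/\rho'}+o(1).$$
Since $|V|W\le CW^{\nu'}$, uniform integrability yields
$$\delta(L):=\limsup P_n(|v|+|V|)W\mathbf 1_{B_L}\to0\quad\text{as }L\to\infty. \tag{16}$$

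*Step 3: the remaining weights.* The function $\Gamma(y,s)=f(y)+f^*(s)-sy$ is continuous and nonnegative, and it vanishes only when $y=k(s)$. The constraints give
$$P_n\ell v\to\mathsf E[\ell V]=\mathsf E[f(V)]+\mathsf E[f^*(\ell)].$$
Using $g_n\ge0$, $f^*\ge0$, and (15), we obtain
$$\limsup P_n\Gamma(v,\ell)\mathbf 1_{B_L^c}\le\limsup P_n\big[g_n(v)+f^*(\ell)-\ell v+|\ell v|\mathbf 1_{B_L}\big]\le\|\theta_x\|\delta(L).$$
The left side is nondecreasing in $L$, so by (16) it is zero for every $L$. On $B_L^c$, the pair $(v,\ell)$ lies in a compact set. There, for each $\eta>0$, $\Gamma$ is bounded away from zero when $|v-k(\ell)|\ge\eta$. Hence $P_n|v-V|W\mathbf 1_{B_L^c}\to0$. Together with (16), this proves (14). □

Potter's bound (Bingham et al. 1987, Theorem 1.5.6) states that if $g$ is regularly varying at $0+$ with index $\nu$, then for each $\rho<\nu$ there is a $t_0$ such that $g(t')/g(t)\ge\frac12(t'/t)^\rho$ for $0<t\le t'\le t_0$. Because $g(-t)/g(t)\to c_-$, this gives (13) for each $\rho<\nu$.

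If $\nu>2$, take $\rho=2$. If $\nu\le2$ and a moment of order $m>2/(\nu-1)$ is finite, take $\rho=1+2/m$. Lemma 5 and (3) prove Theorem 5.

Under (R), $k$ is linear, so $V_x$ is affine in $X$ and $\Lambda=0$. This proves $1\Rightarrow2$ in Theorem 1(a). Under (R) and (M), (13) holds with $\rho=2$, and Lemma 5 proves $1\Rightarrow2$ in Theorem 1(b). In both parts, $2\Rightarrow3$ follows from (3). □

## Appendix B. Necessity of the Conditions

### Proof of $3\Rightarrow1$ in Theorem 1(a)

Let $x_1<x_2<x_3$ with $x_1<0<x_3$, and write $x_2=\tau x_1+(1-\tau)x_3$. Choose a mean-zero law that gives positive mass to each of these points, and let $Y=X^2$. The scaled weights take a single value $v(x_j)$ at each point. Lemma 3 shows that these values are $O_p(1)$, and Theorem 4 shows that $D_n=o_p(1)$.

The functions $1$, $X$, and $\varepsilon$ form an orthogonal basis for functions on the three points. Since $P_nv=0$, $P_nvX=-G_n$, and $P_nv\varepsilon=o_p(1)$,
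$$v(x_j)=-G_nx_j/\mathsf E[X^2]+o_p(1).$$
Every neighborhood of $-\mathsf E[X^2]$ contains $G_n$ with positive limiting probability. We can therefore select one realization for each large $n$ in such a way that $v(x_j)\to x_j$ for each $j$. Put $t_n=n^{-1/2}$. Lemma 1 then supplies deterministic sequences with
$$u_{n,j}/t_n\to x_j,\qquad s_{n,j}\in\partial g(u_{n,j}),\qquad s_{n,2}=\tau s_{n,1}+(1-\tau)s_{n,3}. \tag{17}$$

Let $\psi$ be the right derivative of $g$, and define
$$c_n=\psi(t_n)-\psi(-t_n)>0,\qquad \Psi_n(y)=\psi(t_ny)/c_n.$$
Apply (17) to the triple $(-\frac12,\frac12,L+1)$, where $L\ge1$. For large $n$, monotonicity gives
$$(1-\tau)\psi(t_nL)\le\psi(t_n)-\tau\psi(-t_n)\le c_n.$$
The reflected triple gives a corresponding lower bound at $-L$. The nondecreasing functions $\Psi_n$ are thus eventually bounded on each compact set. By Helly's theorem, every subsequence has a further subsequence converging pointwise to a finite nondecreasing function $\Psi$.

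If $x_1,x_2,x_3$ as above are continuity points of $\Psi$, then $s_{n,j}/c_n\to\Psi(x_j)$ by monotonicity. From (17),
$$\Psi(x_2)=\tau\Psi(x_1)+(1-\tau)\Psi(x_3).$$
Continuity points are dense and $\Psi$ is monotone, so $\Psi$ is affine on $\mathbb R$. Moreover, $y\Psi(y)\ge0$ and $\Psi(1)-\Psi(-1)=1$. Hence $\Psi(y)=y/2$, and the whole sequence converges to this limit.

Integration gives $g(t_ny)/(t_nc_n)\to y^2/4$. Thus $g(t_ny)/g(t_n)\to y^2$, uniformly on compact sets by convexity. Since $t_{n+1}/t_n\to1$, Condition (R) follows. □

### Proof of $3\Rightarrow1$ in Theorem 1(b)

Part (a) gives (R). Suppose (M) fails. Then there are $0<t_k\le t_k'\to0$ with
$$a_k:=\frac{g(t_k)/t_k^2}{g(t_k')/t_k'^2}\to\infty.$$
We may replace $t_k$ by $n_k^{-1/2}$, where $n_k=\lceil t_k^{-2}\rceil$, because by (R) this changes $a_k$ by a factor tending to one. Let $s_k=t_k'/t_k$. Convexity gives $g(t_k')\ge s_kg(t_k)$, so $s_k\ge a_k$. Define
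$$x_k=s_k/\sqrt{a_k},\qquad \pi_k=\sqrt{a_k}/s_k^2.$$
Then $x_k\to\infty$, and
$$\pi_kx_k^2=a_k^{-1/2},\qquad \pi_kx_k=1/s_k,\qquad \pi_kg(t_k')=a_k^{-1/2}g(t_k),\qquad n_k\pi_k\to\infty.$$
Pass to a subsequence with $1<x_1<x_2<\cdots$ and $\sum_ka_k^{-1/2}\le1/2$. Let $X$ take each of the values $\pm x_k$ with probability $\pi_k/2$, and divide the remaining mass equally between $\pm1$. This $X$ is centered and square-integrable.

At sample size $n=n_k$, the frequencies $\hat p_\pm$ of $\pm x_k$ equal $(\pi_k/2)(1+o_p(1))$. Set
$$\tilde u_i=\mp\frac{\bar X}{2x_k\hat p_\pm}\quad\text{if }X_i=\pm x_k,$$
and $\tilde u_i=0$ otherwise. This vector satisfies the constraints, and $\max_i|\tilde u_i|=O_p(t_ks_k)=O_p(t_k')$. By optimality and (R),
$$P_ng(u)\le P_ng(\tilde u)=O_p(\pi_kg(t_k'))=o_p(g(t_k)).$$
In other words, $P_ng_n(v)=o_p(1)$.

For fixed $\eta>0$ and large $n$, convexity and (R) give $g_n(y)\ge\eta|y|/2$ whenever $|y|\ge\eta$. Hence $P_n|v|\le\eta+o_p(1)$. It follows that $\hat Y_{\rm WMC}=\bar Y+o_p(n^{-1/2})$ along $n_k$ for every bounded $Y$. For $Y=\mathrm{sign}(X)$ we have $\mathsf E[XY]>0$, so $\mathsf{Var}[Y]>\sigma^2$ and (6) fails. □

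### Proof of Theorem 2(c)

Since $\Delta>0$, $p$ is finite. Choose $0<a<1/p$ and $0<b<1/q$ (or $b=0$ if $q=\infty$) with
$$(1+\gamma)a+b-1>\Delta'.$$
Let $U$ be uniform on $(0,1)$, and let $\zeta,\zeta'$ be symmetric random signs, all three independent. Take $Y=\zeta U^{-b}$, and let $X$ be $\zeta'U^{-a}$ scaled to have variance one. Then $X\in L^p$ and $\varepsilon=Y\in L^q$.

Let $j$ be the index of the smallest $U_i$. By (9) and Lemma 2,
$$|r_j|=n^{-(1+\gamma)/2}|X_j|^{1+\gamma}\big(|\kappa||G_n|^{1+\gamma}+o_p(1)\big).$$
For every $L$,
$$P_n\|Z\|^{2+\gamma}\le L^{2+\gamma}+\|Z_j\|^\gamma P_n\|Z\|^2\mathbf 1\{\|Z\|>L\}.$$
Since $|X_j|\to\infty$, the left side is $o_p(|X_j|^\gamma)$. At $i=j$, the second term in (8) is therefore $o_p(n^{-(1+\gamma)/2}|X_j|^{1+\gamma})$.

Now $P(U_j\le1/n)\to1-e^{-1}$, and the limit of $G_n$ has no atom at zero. Hence, with probability bounded away from zero,
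$$n^{(1+\gamma)/2-1}|\omega_j-\alpha_j||Y_j|\ge c\,n^{(1+\gamma)a+b-1}.$$
The weights do not depend on the $\zeta_i$. Given everything except $\zeta_j$, at least one of its two values makes $|T_n|$ no smaller than the left side. Thus $n^{-\Delta'}T_n$ is not tight. □

### Proof of Theorem 3

The implication $1\Rightarrow2$ follows from (8) and Lemma 2, and $2\Rightarrow3$ is immediate.

Assume statement 3 and put $t=n^{-1/2}$. For a fixed large $C$ and every large $n$, there is a realization of the sample for which the conclusion of Lemma 1 holds and

- $-2t\le\bar X\le-t$ and $1/4\le M\le1/2$;
- every subinterval of $[-1,1]$ of length $t$ contains a sample point;
- $\max_i|\omega_i-\alpha_i|\le Ct^{1+\gamma}$.

Indeed, the first event has positive limiting probability, the second has probability tending to one, and the probability of the third can be made arbitrarily close to one.

For such a realization, $\alpha_i-1=B(X_i-\bar X)$ with $2t\le B\le8t$. Every $u\in[-t,t]$ therefore lies strictly between two values $u_i<u_j$ that are within $Ct^{1+\gamma}$ of it.

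Write $\ell_i=\theta^\top Z_i=\lambda+\mu X_i$. The weight at the largest $X_i$ exceeds the weight at the smallest, so $\mu>0$ by (2). With $a_n=B/\mu>0$ and a suitable constant $e_n$, we then have
$$|u_i-e_n-a_n\ell_i|\le Ct^{1+\gamma}\quad\text{for all }i.$$
If $u_i<u<u_j$ and $s\in\partial g(u)$, then $\ell_i\le s\le\ell_j$. Hence $|u-e_n-a_ns|\le Ct^{1+\gamma}$ for all $|u|\le t$. Taking $u=s=0$ bounds $e_n$, and so
$$|u-a_ns|\le Ct^{1+\gamma}\quad\text{for all }|u|\le t,\ s\in\partial g(u). \tag{18}$$

Apply (18) with $n=4^k$ and with $n=4^{k+1}$ at $u=2^{-k-1}$. This gives $a_{4^{k+1}}/a_{4^k}=1+O(2^{-k\gamma})$. The errors are summable, so $a_{4^k}=a_\infty(1+O(2^{-k\gamma}))$ for some $a_\infty\in(0,\infty)$. For $2^{-k-1}<|u|\le2^{-k}$, (18) now yields
$$a_\infty s=u+O(|u|^{1+\gamma}),$$
which is (Q$_\gamma$). □

## References

Bingham, N. H., C. M. Goldie, J. L. Teugels. 1987. *Regular Variation*. Cambridge University Press, Cambridge, UK.

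Deville, J.-C., C.-E. Särndal. 1992. Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

Duchi, J. C., P. W. Glynn, H. Namkoong. 2021. Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* **46** 946–969.

Glasserman, P., B. Yu. 2005. Large sample properties of weighted Monte Carlo estimators. *Oper. Res.* **53** 298–312.

Gotoh, J., M. J. Kim, A. E. B. Lim. 2020. Worst-case sensitivity. arXiv:2010.10794.

Hájek, J. 1970. A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14** 323–330.

Ma, W., Z. Wu, Z. Zhang. 2026. Integrating heterogeneous information in randomized experiments: A unified calibration framework. arXiv:2603.07055.

Namkoong, H. 2026. Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Newey, W. K., R. J. Smith. 2004. Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

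Owen, A. B. 1990. Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

Portier, F., J. Segers. 2019. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* **56** 1168–1186.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

Stewart, G. W. 1989. On scaled projections and pseudoinverses. *Linear Algebra Appl.* **112** 189–193.

Szechtman, R., P. W. Glynn. 2001. Constrained Monte Carlo and the method of control variates. *Proc. Winter Simulation Conference*, IEEE Press, Piscataway, NJ, 394–400.
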